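\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,cite}

\newtheorem{remark}{Remark}
\newtheorem{result}{Main Result}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\IND{\mathds{1}}
\newcommand\PR{\mathds{P}}
\newcommand\EXP{\mathds{E}}
\newcommand\bs{\boldsymbol}
\newcommand\REG{\mathcal{R}}
\newcommand\OO{\mathcal{O}}
\newcommand\SZ{\mathsf{S}}
\newcommand\alarm{\mathtt{alarm}}
\newcommand\reset{\mathtt{reset}}
\newcommand\keep{\mathtt{keep}}
\newcommand\carry{\mathtt{carry}}
\DeclareMathOperator\SPAN{span}
\DeclareMathOperator\ERG{erg}

\begin{document}
\title{On learning restless bandits without joint mixing:\\ regret is doubly exponential in the number of arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A restless bandit with $n$ arms of $\SZ$ states each has only $\OO(n\SZ^2)$ parameters, so one may hope to learn it with regret polynomial in $n$. Akbarzadeh and Mahajan proved such a bound with respect to the Whittle index policy, assuming that the joint state of all arms mixes quickly under that policy. We show that no algorithm achieves a comparable bound when the assumptions are placed on the individual arms. In our examples every arm is indexable, has small diameter, and mixes quickly under each of its threshold policies. The Whittle index policy is optimal, no mistake is irreversible, and only one transition probability is unknown. Yet every algorithm has linear Bayesian regret for a doubly exponential time, and for $\SZ\ge n^2$ the worst-case regret at long horizons $T$ is at least $\exp(\SZ^{\Omega(n)})\sqrt T$. An upper bound matches this up to the constant in the top exponent and a factor $\sqrt{\log T}$. The same lower bound holds with respect to the optimal policy even when the joint state does mix quickly under the Whittle index policy.
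\end{abstract}

\section{Introduction}

Many control problems consist of sharing a scarce resource among subsystems that keep evolving when they are not served. Channel access~\cite{liu} and machine maintenance~\cite{glazebrook} are typical examples. Restless bandits (RBs)~\cite{whittle} model such problems. Optimal control of an RB is PSPACE-hard~\cite{PT}, and the usual substitute is the Whittle index policy, which is computed one arm at a time.

When the dynamics are unknown, one can treat an RB with $n$ arms of $\SZ$ states as a Markov decision process (MDP) with $\SZ^n$ states. Generic regret bounds~\cite{jaksch,ouyang} are then exponential in $n$. Akbarzadeh and Mahajan~\cite{AM} avoided this with a Thompson sampling algorithm, \texttt{RB-TSDE}, whose Bayesian regret with respect to the Whittle index policy is polynomial in $n$ and $\SZ$. Their bound requires the \emph{joint} Markov chain under that policy to have an ergodicity coefficient bounded away from one. Unlike indexability, this condition concerns an object of size $\SZ^n$. They use it to control the span of the differential value function, and they leave open how the alternative, diameter-based bound depends on $n$~\cite[Remark~7]{AM}. They also suggest that the analysis extends to regret with respect to the optimal policy~\cite[Sec.~VI-C]{AM}. We determine what can be guaranteed when the mixing condition is imposed only on each arm.

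Other polynomial guarantees concern different problems. They cover rested arms~\cite{GGK}, episodic problems with a Lagrangian benchmark~\cite{wang}, or learning from a simulator up to an optimality gap that does not vanish with more samples~\cite{wu}. The lower bounds for Markovian bandits that we know of are polynomial; see Table~\ref{tab:comparison}. The closest negative results are in the thesis of Khun~\cite{khun}, who shows that properties of the arms need not pass to the joint MDP: it may be multichain, which rules out uniform learning guarantees, or have exponential diameter. These examples do not settle our question. Irreversible mistakes are excluded in our setting, and a large diameter does not by itself force large regret. Indeed, a product of small MDPs can have infinite diameter and still be easy to learn~\cite{xu}.

\begin{table}[!t]
\centering
\caption{Regret bounds for $n$ arms with $\SZ$ states and one activation per step}
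\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Setting & Type & Bound\\
\midrule
\cite{ortner} & uncontrolled hidden arms & lower & $\Omega(\sqrt{n\SZ T})$\\
\cite{GGK} & rested arms, fixed discount, $T$ episodes & lower & $\Omega(\sqrt{n\SZ T})$\\
\cite{AM} & Model B, joint mixing & upper & $\tilde\OO(n\SZ\sqrt T)$\\
Theorem~\ref{thm:whittle} & Model B, mixing of each arm, $\SZ\ge n^2$ & lower & $\exp(\SZ^{\Omega(n)})\sqrt T$\\
Theorem~\ref{thm:upper} & mixing of each arm & upper & $\exp(\SZ^{\OO(n)})\sqrt{T\log T}$\\
\bottomrule
\end{tabular}
\end{table}

We show that the regret can be doubly exponential in $n$. The bound is statistical, so it applies to algorithms with unlimited computation. In our construction the arms take turns, and each passes a symbol to the next by leaving one of four slots unclaimed. Together they count consecutive heads of a coin. When the count overflows, the scheduler makes one decision whose effect lasts until the next overflow.

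The main difficulty is that the scheduler can quickly steer any arm to any state, and can therefore forge an overflow. We design the arms so that tampering keeps costing reward until the whole system has passed through its worst regular state. At the same time the arms remain indexable, and the Whittle index policy restores regular operation from every joint state.

Several ingredients are borrowed. Papadimitriou and Tsitsiklis~\cite{PT} used clocked arms to simulate a computation. That a coin and a counter produce doubly exponential waiting times is familiar from probabilistic space-bounded computation~\cite{gill}. Recovery from arbitrary states follows the ideas of self-stabilization~\cite{dijkstra} and random backoff~\cite{aloha}. The final step, a test between two slowly switching models, follows~\cite{jaksch}.

Sec.~\ref{sec:model} formulates the problem. Sec.~\ref{sec:hard} describes the instances and states the bounds. Sec.~\ref{sec:analysis} derives the bounds from lemmas that are proved in the Appendix. Sec.~\ref{sec:discussion} discusses consequences and limitations, and Sec.~\ref{sec:conclusion} concludes.

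\paragraph*{Notation} Superscripts index arms, subscripts index time slots, and bold symbols refer to all arms jointly. We write $x^+=\max\{x,0\}$ and $\SPAN(f)=\max f-\min f$. The ergodicity coefficient of a stochastic matrix $P$ is
\[
\ERG(P)=1-\min_{s,s'}\sum_{s''}\min\{P(s''|s),P(s''|s')\}.
\]
The diameter of an MDP is the largest, over ordered pairs of states, of the least expected time needed to move from the first to the second.

\section{Model, Problem Formulation and Results}\label{sec:model}

\subsection{Restless bandits}
We use the model of~\cite{AM}. Arm $i\in\{1,\dots,n\}$ is a finite MDP with actions $0$ (passive) and $1$ (active), kernel $P^i$ and reward $r^i$. In each slot the scheduler observes all states and activates exactly $m$ arms. It receives $\bs r(\bs S_t,\bs A_t)=\sum_i r^i(S^i_t,A^i_t)$, and the arms then move independently. This is Model~A of~\cite{AM}. Model~B is the special case $r^i(\cdot,0)=0$. The performance of a policy is $\liminf_{T}\frac1T\EXP\sum_{t=1}^T\bs r(\bs S_t,\bs A_t)$, starting from a given initial state.

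\subsection{Whittle index policy}
For one arm of finite diameter and a penalty $\lambda\in\mathbb R$, consider the optimality equation
\begin{equation}\label{eq:acoe}
g+h(s)=\max_{a\in\{0,1\}}\Bigl\{r(s,a)-\lambda a+\sum_{s'}P(s'|s,a)h(s')\Bigr\}.
\end{equation}
The passive set consists of the states at which $a=0$ attains the maximum. The arm is \emph{indexable} if this set is non-decreasing in $\lambda$. The Whittle index $w(s)$ is then the infimum of the penalties whose passive set contains $s$. The Whittle index policy activates the $m$ arms with the largest current indices, with ties broken by an arbitrary fixed rule. The single-arm policies $s\mapsto\IND\{w(s)>\lambda\}$ are called \emph{threshold policies}.

\subsection{The learning problem}
The rewards are known. The kernels depend on a parameter $\theta$ drawn from a known prior that is independent across arms. Let $J_\theta$ be the performance of the Whittle index policy of model $\theta$, and let $J^*_\theta$ be the optimal performance. The Bayesian regrets of an algorithm $\bs\pi$ with respect to these two benchmarks are
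\[
\REG(T;\bs\pi)=\EXP\Bigl[TJ_\theta-\sum_{t=1}^T\bs r(\bs S_t,\bs A_t)\Bigr],\qquad
\REG^*(T;\bs\pi)=\EXP\Bigl[TJ^*_\theta-\sum_{t=1}^T\bs r(\bs S_t,\bs A_t)\Bigr].
\]
The algorithm may be randomized and may know $T$.

\subsection{The main results}
\begin{result}
Consider RBs that satisfy the arm-level conditions of Assumption~\ref{ass:arm} below and in which $J_\theta$ does not depend on the initial state. For large $n$, $\SZ\ge n^2$ and large $T$, the smallest worst-case Bayesian regret over this class is
\[
\exp\bigl(\SZ^{\Theta(n)}\bigr)\sqrt T,
\]
up to a factor $\sqrt{\log T}$. The lower bound holds for $\REG$ even if the Whittle index policy is optimal. It holds for $\REG^*$ even if the joint chain under the Whittle index policy mixes in $\OO(n)$ steps.
\end{result}
Theorems~\ref{thm:whittle}--\ref{thm:upper} give the precise statements.

\section{Hard Instances of RBs}\label{sec:hard}

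\subsection{Assumptions on the unknown parameters}

\begin{assumption}\label{ass:arm}
For every $\theta$, every arm has the following properties, where $\SZ\ge2$ is an integer.
\begin{enumerate}
\item It has at most $\SZ$ states, its rewards lie in $[0,2]$, and its nonzero transition probabilities are at least $1/\SZ$.
\item Its diameter is at most $\SZ$.
\item It is indexable, and its transition matrix $P$ under any threshold policy satisfies $\ERG(P^{\SZ})\le1/2$.
\end{enumerate}
\end{assumption}

This assumption prevents us from hiding a long time scale inside one arm. For any fixed penalty, such an arm can be learned on its own with regret $\tilde\OO(\SZ^2\sqrt T)$~\cite{jaksch}. Let $\bs P_\theta$ and $\bs r_\theta$ be the joint transition matrix and reward vector under the Whittle index policy.

\begin{assumption}\label{ass:gain}
For every $\theta$, the Whittle index policy has the same average reward $J_\theta$ from all joint states.
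\end{assumption}

Since the state space is finite, it follows that $J_\theta+\bs V_\theta=\bs r_\theta+\bs P_\theta\bs V_\theta$ has a solution $\bs V_\theta$. Thus Assumptions~\ref{ass:arm} and~\ref{ass:gain} imply Assumptions~1 and~2 of~\cite{AM}. The joint mixing condition of that paper, in its relaxed form~\cite[Assumption~5]{AM}, is the following.

\begin{assumption}\label{ass:mix}
There are $\tau^*$ and $\lambda^*<1$ such that $\ERG(\bs P_\theta^{\tau^*})\le\lambda^*$ for every $\theta$.
\end{assumption}

\subsection{Environments}
We define two environments, I and II, which have the same dynamics and slightly different rewards. Fix integers $n\ge8$ and $b\ge2$, and $q\in\{1/2,1/32\}$. Set $m=1$ and
\[
N=n-1,\qquad L=10N,\qquad K=L-20,\qquad M=b^{N-1},\qquad \delta=\frac1{1400L}.
\]
Every state $s$ has a \emph{bid} $v(s)$, and the rewards are $r(s,0)=0$ and $r(s,1)=v(s)+2\delta$. The shift $2\delta$ only makes the rewards nonnegative. It changes neither the regret nor the order of the indices, and we omit it from now on.

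One arm is \emph{idle}: it has one state, with bid $0$. The other $N$ arms are \emph{ring arms}. One of them is the \emph{leader}, which stores a mode $z\in\{0,1\}$. The rest are identical \emph{followers}, each of which stores a digit $d\in\{0,\dots,b-1\}$.

\subsubsection{Timing}
A ring arm is either in a single state called \emph{backoff} or has a \emph{phase} in $\{0,\dots,L-1\}$. The phase advances by one modulo $L$ in every slot, under either action. Phases $0$--$19$ form a \emph{session}, and phases $10$--$19$ form the \emph{block} of that session. There is one exception: a session containing a fault, as defined below, is followed by backoff instead of phase $20$. In each slot, an arm in backoff moves to phase $0$ with probability $1/K$, with its digit or mode set to zero. In both cases the mean time between sessions is $K$.

\subsubsection{Messages}
There are four symbols, which we identify with numbers: $\alarm=2$, $\reset=3$, $\keep=4$ and $\carry=5$. A session \emph{receives} the symbol $x$ if, among phases $2$--$5$, the arm is active in phase $x$ and in no other. If it receives no symbol, the session is \emph{garbled}. The \emph{input} of a session is $\alarm$ if the session is garbled or directly follows backoff. Otherwise it is the symbol received. After phase $5$, the input determines an update and an \emph{output} according to Table~\ref{tab:rules}.

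\begin{table}[!t]
\centering
\caption{Updates and outputs}
\label{tab:rules}
\begin{tabular}{@{}lllll@{}}
\toprule
& \multicolumn{2}{c}{Follower with digit $d$} & \multicolumn{2}{c}{Leader with mode $z$}\\
Input & New digit & Output & New mode & Output\\
\midrule
$\alarm$ & $0$ & $\alarm$ & $0$ & $\reset$\\
$\reset$ & $0$ & $\reset$ & $z$ & random\\
$\keep$ & $d$ & $\keep$ & $z$ & random\\
$\carry$ & $d+1\bmod b$ & $\carry$ if $d=b-1$, else $\keep$ & random & $\reset$\\
\bottomrule
\end{tabular}
\end{table}

A random output is $\carry$ with probability $q$ and $\reset$ otherwise. It is drawn in the transition from phase $9$ to phase $10$. A session of the leader with input $\carry$ is a \emph{decision session}. In it the new mode is drawn in the transition from phase $7$ to phase $8$. If $a$ is the leader's action in phase $7$, then
\begin{equation}\label{eq:coin}
\PR(\text{new mode}=1)=\tfrac12+\theta a.
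\end{equation}
No other transition depends on $\theta$.

\subsubsection{Bids}
Let $\ell=2\delta$ in Environment~I and $\ell=-2\delta$ in Environment~II. Table~\ref{tab:bids} gives the bids in a session with output $x$. The leader also has the following pair of bids in phases $(7,8)$, where $z$ is its new mode.
\begin{itemize}
\item Outside decision sessions, the pair is $(4\delta,0)$ if $z=1$ and $(0,4\delta)$ if $z=0$.
\item In a decision session, it is $(0,(3+2z)\delta)$ in Environment~I and $(0,4\delta)$ in Environment~II.
\end{itemize}
All remaining bids are zero. A bid is \emph{high} if it is at least $1$. Every session has eight high bids.

\begin{table}[!t]
\centering
\caption{Bids in a session with output $x$}
\label{tab:bids}
\begin{tabular}{@{}lccccccccc@{}}
\toprule
Phase & $2$--$5$ & $9$ & $10$ & $11$ & $12$--$15$ & $16$ & $17$ & $18$ & $19$\\
\midrule
Not garbled & $\ell$ & $0$ & $1+\delta$ & $1$ & $0$ in phase $10+x$, else $1$ & $1$ & $0$ & $1$ & $1+\delta$\\
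Garbled & $\ell$ & $1$ & $1+\delta$ & $1$ & $0$ in phase $10+x$, else $1$ & $0$ & $1$ & $0$ & $1+\delta$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Faults and states}
A high bid is \emph{missed} if its arm is passive in that slot. A \emph{fault} occurs when a high bid is missed or when phase $5$ of a garbled session is completed.

Outside backoff, the state of a ring arm consists of its phase, its digit or mode and, during a session, a record of bounded size. The record holds whether the session followed backoff, the actions taken in it so far, and the output once determined. The state space of the arm is the set of states reachable from backoff.

\subsection{Prior and initial state}
The prior is uniform on $\theta\in\{-\Delta,\Delta\}$, where $0<\Delta\le1/4$.

The ring is \emph{aligned} if no arm is in backoff and the $N$ phases are distinct and congruent modulo $10$. In an aligned ring exactly one arm is in its block. Its \emph{successor} is the arm whose phase is smaller by $10$. A \emph{checkpoint} is an aligned joint state in which the leader is in phase $10$ of a session that is not garbled, and the arm in phase $0$ has not just left backoff.

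We label a checkpoint by $(z,x,y)$. Here $z$ is the leader's mode and $x\in\{\reset,\carry\}$ is its output. The \emph{count} $y\in\{0,\dots,M-1\}$ has the followers' digits as its base-$b$ expansion, least significant first, in the order in which their blocks are due. A checkpoint is a \emph{restart} if $(z,x)=(0,\reset)$, and a \emph{decision checkpoint} if $(x,y)=(\carry,M-1)$. The initial state is a fixed decision checkpoint with $z=0$.

\subsection{Regret bounds}
In the next two theorems, $c$ and $C$ are positive absolute constants, $n\ge8$, $\SZ\ge2Cn$, and
\[
b=\lfloor\SZ/(Cn)\rfloor,\qquad\text{so that}\qquad M=\lfloor\SZ/(Cn)\rfloor^{\,n-2}\ge2^{n-2}.
\]

\begin{theorem}\label{thm:whittle}
Environment~I satisfies Assumptions~\ref{ass:arm} and~\ref{ass:gain}. The Whittle index policy of the true model is optimal, and its own regret is at most $20n$ at every horizon. For every $T\ge Cn^3$ there are $q$ and $\Delta$ such that every algorithm $\bs\pi$ satisfies
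\begin{equation}\label{eq:main}
\REG(T;\bs\pi)\ge
\begin{cases}
c\,n^{-2}\,T, & T\le2^{4M},\\
c\,n^{-3/2}\,2^{M/2}\sqrt T, & T>2^{4M}.
\end{cases}
\end{equation}
In the first case, $q=1/32$ and $\Delta=1/4$ work for all $T$.
\end{theorem}

\begin{theorem}\label{thm:optimal}
Environment~II satisfies Assumptions~\ref{ass:arm}--\ref{ass:mix} with $\tau^*=20n$ and $\lambda^*=63/64$. The average reward $J^*_\theta$ is attainable from every joint state. The bound~\eqref{eq:main} holds with $\REG^*$ in place of $\REG$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:arm} and~\ref{ass:gain}, for any $m$, either reward model and $T\ge2$,
\[
\REG(T;\texttt{RB-TSDE})\le\exp\bigl(\OO(n\SZ^n\log\SZ)\bigr)\sqrt{T\log T}.
\]
\end{theorem}

The proofs are in Sec.~\ref{sec:final}.

\begin{remark}
Regret measured against $TJ_\theta$ can be large simply because the initial state is unfavorable. The bound $20n$ in Theorem~\ref{thm:whittle} excludes this. The loss in~\eqref{eq:main} is the cost of not knowing the sign of $\theta$.
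\end{remark}

\section{Regret Analysis}\label{sec:analysis}

Unless stated otherwise, this section applies to both environments.

\subsection{Properties of a single arm}

\begin{lemma}\label{lem:index}
All arms are indexable and $w(s)=v(s)$, except that in Environment~I the leader has index $2\theta\delta$ in phase $7$ of a decision session.
\end{lemma}

\begin{lemma}\label{lem:arm}
There is an absolute constant $C$ such that Assumption~\ref{ass:arm} holds whenever $\SZ\ge Cnb$.
\end{lemma}

Both lemmas are proved in the Appendix. The idea behind Lemma~\ref{lem:index} is that actions rearrange an arm's future bids and, with one small exception, do not change their values. The arrangement is irrelevant to an isolated arm, but it determines which arms compete for a slot.

\subsection{Average reward and differential value function}\label{sec:value}
Suppose that one arm is in phases $12$--$15$ while another is in phases $2$--$5$, and that no fault occurs in these slots. The first arm is active in three of the four slots and the second in exactly one. Therefore
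\begin{equation}\label{eq:send}
\text{the second arm receives the output of the first.}
\end{equation}

A \emph{round} is the period of $L$ slots that starts at a checkpoint. It is \emph{clean} if no fault occurs in it. By~\eqref{eq:send} and Table~\ref{tab:rules}, a clean round leads to another checkpoint:
\begin{equation}\label{eq:round}
\begin{aligned}
(z,\reset,y)&\to(z,x',0),\\
(z,\carry,y)&\to(z,x',y+1)\qquad\text{for } y<M-1,\\
(z,\carry,M-1)&\to(z',\reset,0).
\end{aligned}
\end{equation}
Here $x'$ is a new random output and $z'$ is drawn by~\eqref{eq:coin}. A clean round earns $N(8+2\delta+\ell)$, plus a \emph{bonus} of $4\delta$ if $z=1$, the checkpoint is not a decision checkpoint, and the leader is activated in phase $7$.

Let $H=\sum_{j=1}^Mq^{-j}$ be the mean number of draws needed to obtain $M$ consecutive outputs $\carry$. For a checkpoint, let $e$ be the expected number of rounds up to and including the next one that starts at a decision checkpoint, when all rounds are clean. By~\eqref{eq:round}, $1\le e\le H+1$. Also $e=1$ at a decision checkpoint, and $e=H+1$ if $x=\reset$. Put $p_\theta=\frac12+\theta^+$ and define
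\[
\beta=\frac{4\delta p_\theta H}{H+1},\qquad
\bar u=\frac{N(2\delta+\ell)+\beta}{L}\in[0,\delta],\qquad
\bar J_\theta=\frac45+\bar u.
\]
On checkpoints define
\[
\xi=4\delta z\,\IND\{\text{not a decision checkpoint}\}-\beta,\qquad
U=4\delta z(e-1)-\beta e.
\]
A clean round earns at most $L\bar J_\theta+\xi$, with equality if any available bonus is collected. We will use three facts about $U$.
\begin{enumerate}
\item[(U1)] If $x=\reset$, then $U=4\delta H(z-p_\theta)$. The minimum of $U$ is $-4\delta Hp_\theta$, and it is attained at restarts.
\item[(U2)] After a clean round from a checkpoint other than a decision checkpoint, the next value of $U$ has mean $U-\xi$. This holds because the next value of $e$ has mean $e-1$.
\item[(U3)] At a decision checkpoint, $U=\xi=-\beta$.
\end{enumerate}

For a fixed $\theta$ and any policy, let $\REG_\theta(T)=T\bar J_\theta-\EXP_\theta\sum_{t\le T}\bs r(\bs S_t,\bs A_t)$.

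\begin{lemma}\label{lem:whittle}
\leavevmode
\begin{enumerate}
\item A policy that plays clean rounds, collects every bonus, and takes $a=\IND\{\theta>0\}$ in~\eqref{eq:coin} has $|\REG_\theta(T)|\le2L$ for all $T$.
\item In Environment~I, the Whittle index policy is such a policy. Its average reward is $\bar J_\theta$ from every joint state, and from every joint state it reaches a checkpoint almost surely.
\item In Environment~II, $\ERG(\bs P_\theta^{20n})\le63/64$.
\end{enumerate}
\end{lemma}
The proof is in the Appendix.

\subsection{Regret decomposition}
Fix an arbitrary policy, defined for all times. We divide time into \emph{stages}, which begin at checkpoints at times $1=t_1<t_2<\cdots$. If the round starting at $t_j$ is clean, then stage $j$ is \emph{clean} and $t_{j+1}=t_j+L$. Otherwise the stage is \emph{dirty}, and $t_{j+1}$ is the first time after its first fault at which the state is a restart. We write $z_j,e_j,\xi_j,U_j$ for the values at $t_j$. If a dirty stage $j$ never ends, then $t_{j+1}=\infty$, and we give $z_{j+1},e_{j+1},U_{j+1}$ their values at a restart.

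A stage that begins at a decision checkpoint is a \emph{decision stage}. For such a stage, let $a_j$ be the leader's action in slot $t_j+L-3$, which is its phase $7$ if no fault has occurred. The stage is \emph{wrong} if $a_j\ne\IND\{\theta>0\}$. Define
\begin{itemize}
\item $\nu$, the number of stages with $t_j\le T$;
\item $W$, the number of wrong decision stages among them;
\item $Y$, the number of missed high bids in $[1,T]$;
\item $Q$, the number of slots in $[1,T]$ that belong to dirty stages.
\end{itemize}
A clean stage has $L$ slots, so $\nu\ge(T-Q)/L$.

Write the reward in slot $t$ as $\chi_t+u_t$, where $\chi_t$ indicates that the active arm bids high. Then $u_t\in[-2\delta,5\delta]$, and
\begin{equation}\label{eq:decompose}
\REG_\theta(T)=
\underbrace{\EXP_\theta\Bigl[\tfrac45T-\sum_{t\le T}\chi_t\Bigr]}_{\text{missed bids: }\REG_0}
+\underbrace{\EXP_\theta\Bigl[\sum_{j\le\nu}\xi_j-\sum_{t\le T}(u_t-\bar u)\Bigr]}_{\text{dirty stages: }\REG_1}
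+\underbrace{\EXP_\theta\Bigl[-\sum_{j\le\nu}\xi_j\Bigr]}_{\text{decisions: }\REG_2}.
\end{equation}

\subsection{Bounding individual terms}
The first lemma below is the central step. It says that no policy can prolong dirty stages without missing high bids at a proportional rate.

\begin{lemma}\label{lem:dirty}
For every policy and both values of $\theta$, $\EXP_\theta Q\le77L\,\EXP_\theta Y+15L^2$.
\end{lemma}

\begin{lemma}\label{lem:terms}
For every policy and both values of $\theta$,
\begin{enumerate}
\item $\REG_0\ge\EXP_\theta Y-16N$;
\item $\REG_1\ge-9\delta\,\EXP_\theta Q-3\delta L$;
\item $\REG_2\ge4\delta H(\Delta\,\EXP_\theta W-1)$.
\end{enumerate}
\end{lemma}
Both are proved in the Appendix. Since $\delta L=1/1400$, they give
\begin{align}
\REG_0+\REG_1&\ge\tfrac12\EXP_\theta Y-2L,\label{eq:R01}\\
\REG_\theta(T)&\ge\rho_\theta-4\delta H-2L,\qquad\text{where }\rho_\theta=\tfrac12\EXP_\theta Y+4\delta H\Delta\,\EXP_\theta W\ge0.\label{eq:key}
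\end{align}

\subsection{Obtaining the final bound}\label{sec:final}

\begin{proof}[Proof of Theorems~\ref{thm:whittle} and~\ref{thm:optimal}]
Inequality~\eqref{eq:key} also holds for policies that know $\theta$. Together with Lemma~\ref{lem:whittle}.1, it shows that $J^*_\theta=\bar J_\theta$ in both environments. The claims about the assumptions and the Whittle index policy now follow from Lemmas~\ref{lem:arm} and~\ref{lem:whittle}; note that Assumption~\ref{ass:mix} implies Assumption~\ref{ass:gain}. The two environments have the same dynamics, so the Whittle index policy of Environment~I attains $J^*_\theta$ in Environment~II from every state.

It remains to bound $\bar\REG=\frac12(\REG_\Delta(T)+\REG_{-\Delta}(T))$ for a policy that does not know $\theta$. We repeatedly use $M\ge2^{N-1}\ge64$.

\emph{Case 1: $T\le2^{4M}$.} Take $q=1/32$ and $\Delta=1/4$. Probabilities in this case include the prior. Let $\mathcal E$ be the event that $z_2=1$ or that a second decision stage begins by time $T$.

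A fault-free history up to and including $a_1$ has the same probability under both values of $\theta$. Hence $\PR(z_2=1)\le1/2$ by~\eqref{eq:coin}. Every decision stage and every dirty stage is followed by $x=\reset$. So a second decision stage requires $M$ consecutive outputs $\carry$ among the leader's first $T$ random outputs. Therefore $\PR(\mathcal E)\le\frac12+Tq^M\le0.52$.

Outside $\mathcal E$, we have $z_j=0$ for all $j\le\nu$. In any case, each stage with $z_j=1$ follows a clean stage. Thus $\sum_{j\le\nu}z_j\le(T/L)\IND_{\mathcal E}$. Also $\beta\le4\delta$ and $\EXP\beta=4\delta\cdot\frac58\cdot\frac H{H+1}\ge4\delta\cdot0.62$. Using $\nu\ge(T-Q)/L$ and Lemma~\ref{lem:dirty}, the prior mean of $\REG_2$ is at least
\[
4\delta(0.62-0.52)\frac TL-\frac{4\delta}L\EXP Q\ \ge\ \frac{0.4\,\delta T}{L}-\frac12\EXP Y-L.
\]
Adding~\eqref{eq:R01} gives $\bar\REG\ge T/(3500L^2)-3L$. For $T\ge Cn^3$ with $C$ large, this is at least $cT/n^2$.

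\emph{Case 2: $T>2^{4M}$.} Take $q=1/2$, so that $H=2^{M+1}-2$, and set
\[
k=\Bigl\lfloor\frac T{30L(H+1)}\Bigr\rfloor,\qquad\Delta=k^{-1/2}.
\]
Since $2^M\ge240L$, we have $k\ge H^2$. We claim that
\begin{equation}\label{eq:claim}
\max\{\rho_\Delta,\rho_{-\Delta}\}>\delta H\sqrt k/20.
\end{equation}
Suppose not. Then for both values of $\theta$ we have $\EXP_\theta Y\le\delta k/10$ and, using Lemma~\ref{lem:dirty},
\begin{equation}\label{eq:small}
\EXP_\theta W\le k/80,\qquad\EXP_\theta Q\le0.0055k+15L^2\le k/80.
\end{equation}

We first show that many decisions are made. Let $Z$ be the number of decision stages $j\le\nu$. Let $\nu'$ be the smaller of $\nu$ and the index of the $k$-th decision stage. After a clean stage that is not a decision stage, $e_{j+1}$ has conditional mean $e_j-1$. After any other stage, $e_{j+1}=H+1\le e_j-1+(H+1)$. Sum over $j\le\nu'$ and use $e_1=1\le e_{\nu'+1}$. At most $Q$ of these stages are dirty, so
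\[
\EXP_\theta\nu'\le(H+1)(k+\EXP_\theta Q)\le2k(H+1).
\]
On $\{Z<k\}$ we have $\nu'=\nu$, and hence $L\nu'+Q\ge T$. Markov's inequality gives $\PR_\theta(Z<k)\le3kL(H+1)/T\le1/10$.

Let $\mathcal F$ be the event that at least $k/2$ decision stages $j\le\nu$ have $a_j=1$. It is determined by the first $T+L$ slots. Under $-\Delta$, $\mathcal F$ implies $W\ge k/2$. Under $\Delta$, $\mathcal F^c\cap\{Z\ge k\}$ implies $W\ge k/2$. By~\eqref{eq:small},
\begin{equation}\label{eq:gap}
\PR_\Delta(\mathcal F)-\PR_{-\Delta}(\mathcal F)\ge1-\tfrac1{10}-\tfrac1{40}-\tfrac1{40}=0.85.
\end{equation}

The two models differ only when the leader is active in phase $7$ of a decision session. Under $-\Delta$ this happens at most $W+Q+L$ times in the first $T+L$ slots. The term $Q$ covers all samples obtained by forging messages. Each occurrence contributes $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$ to the relative entropy. By the chain rule, the laws of these slots satisfy
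\[
\mathrm{KL}(\PR_{-\Delta}\|\PR_\Delta)\le16\Delta^2(k/40+L)\le0.8.
\]
By Pinsker's inequality their total variation distance is at most $\sqrt{0.4}<0.64$. This contradicts~\eqref{eq:gap} and proves~\eqref{eq:claim}.

Finally, \eqref{eq:key}, \eqref{eq:claim} and $k\ge\max\{H^2,T/(120LH)\}$ give
\[
\bar\REG\ge\frac{\delta H\sqrt k}{40}-4\delta H-2L\ge\frac{\delta H\sqrt k}{80}\ge\frac\delta{80}\sqrt{\frac{HT}{120L}}\ge c\,n^{-3/2}\,2^{M/2}\sqrt T.\qedhere
\]
\end{proof}

For the upper bound we use~\cite[Theorem~1]{AM} with the span left as a parameter. The ergodicity assumption enters the proof of that theorem only through the span bound in~\cite[Lemma~1]{AM}.

\begin{proposition}[\cite{AM}, following~\cite{ouyang}]\label{prop:AM}
Suppose that all arms are indexable, with at most $\SZ$ states and rewards in $[0,2]$. Suppose also that Assumption~\ref{ass:gain} holds and that $\SPAN(\bs V_\theta)\le\sigma$ for all $\theta$. Then
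$\REG(T;\texttt{RB-TSDE})=\OO\bigl((\sigma+n)\,n\SZ\sqrt{T\log(n\SZ T)}\bigr)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose one state in each recurrent class of $\bs P_\theta$. Let $\bs V_\theta(\bs s)$ be the expected sum of $\bs r_\theta-J_\theta$ before the chain started at $\bs s$ hits a chosen state. Every class has average reward $J_\theta$, so $J_\theta+\bs V_\theta=\bs r_\theta+\bs P_\theta\bs V_\theta$.

From any state, a chosen state is reachable in fewer than $\SZ^n$ steps, each of probability at least $\SZ^{-n}$. The mean hitting time is therefore at most $\SZ^n\SZ^{n\SZ^n}$. Apply Proposition~\ref{prop:AM} with $\sigma=4n\,\SZ^n\SZ^{n\SZ^n}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Arms with few states}
Adding idle arms changes none of the arguments, so the ring may be much smaller than the whole system. Take $b=2$ and $N=\lceil\log_2n\rceil+3$, and fill up to $n$ arms with idle ones. Then $\SZ=\OO(\log n)$ already forces regret $2^{\Omega(n)}\sqrt T$ at long horizons. With $N=\lceil2\log_2\log_2n\rceil+2$, arms with $\SZ=\OO(\log\log n)$ force regret $n^{\Omega(\log n)}\sqrt T$.

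\subsection{The span of the differential value function}
In Environment~I, $\bs V_\theta$ agrees with $U$, up to a constant, on the checkpoints of a recurrent class. By (U1), $\SPAN(\bs V_\theta)\ge4\delta H\ge2^M/(350L)$. Together with the proof of Theorem~\ref{thm:upper}, this shows that for large $n$ and $\SZ\ge n^2$ the worst-case span under Assumptions~\ref{ass:arm} and~\ref{ass:gain} is $\exp(\SZ^{\Theta(n)})$. In particular, the hitting-time bound considered in~\cite[Remark~7]{AM} cannot give a scalable guarantee from these assumptions.

\subsection{Regret with respect to the optimal policy}
In Environment~II, Assumption~\ref{ass:mix} gives $\SPAN(\bs V_\theta)=\OO(n)$. By Proposition~\ref{prop:AM}, \texttt{RB-TSDE} has polynomial regret with respect to the Whittle index policy. On the same instances, Theorem~\ref{thm:optimal} makes $\REG^*$ doubly exponential for every algorithm, even one with a planning oracle. The choice of benchmark in~\cite{AM} therefore matters statistically as well as computationally. Their multi-step mixing condition on the Whittle index policy does not suffice for the extension to the optimal policy outlined in~\cite[Sec.~VI-C]{AM}.

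\subsection{Limitations}
Our arms mix quickly under threshold policies, but not under every stationary policy: an isolated follower that is fed valid messages can keep its digit forever. The lower bounds therefore do not cover arms that mix uniformly over all policies, as in~\cite[Assumption~1]{wu}. Environment~II satisfies the multi-step condition of~\cite{AM}, but not its one-step version. We have treated only $m=1$, and we leave open the cases where $m$ is proportional to $n$ or $\SZ$ is constant. Finally, the loss per slot in~\eqref{eq:main} is polynomially small, so the bounds are consistent with guarantees that allow a residual optimality gap.

\section{Conclusion}\label{sec:conclusion}
The joint mixing assumption behind the scalable regret of \texttt{RB-TSDE} cannot be replaced by indexability, small diameter and fast mixing of each arm under its threshold policies. Under these conditions, the best achievable regret is doubly exponential in the number of arms, even when the Whittle index policy is optimal and a single parameter is unknown. The shared activation constraint alone can create a time scale that is absent from every arm.

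\appendix

\subsection{Whittle indices (Lemma~\ref{lem:index})}
The claim is trivial for the idle arm. Fix a ring arm and a penalty $\lambda$. We first maximize the expected sum of $(v(S_t)-\lambda)A_t$ from a given state to the end of its session.

Consider any ring arm other than the leader of Environment~I. The multiset of bids remaining in the session does not depend on later actions or draws. So activation is strictly better exactly when $v(s)>\lambda$. The value at every phase-$0$ state is $G=\sum(v-\lambda)^+$, where the sum runs over the twenty bids of a garbled session.

For the leader of Environment~I, the same argument applies except in phases $2$--$5$ and in phase $7$ of a decision session. Put $f_j=(j\delta-\lambda)^+$. Phases $7$ and $8$ together are worth $f_0+f_4$ outside decision sessions. In a decision session they are worth
\[
\tfrac12(f_3+f_5)+\bigl(\theta(f_5-f_3)-\lambda\bigr)^+.
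\]
We have $0\le f_5-f_3\le2\delta$, with equality on the right for $\lambda\le3\delta$. Since $|\theta|\le1/4$, activation in phase $7$ is strictly better exactly when $\lambda<2\theta\delta$. The extra value of a decision session is
\[
D(\lambda)=\bigl[\tfrac12(f_3+f_5)-f_4\bigr]+\bigl[(2\theta\delta-\lambda)^+-f_0\bigr].
\]
Each bracket is at most $\delta/2$ in absolute value. The first vanishes for $\lambda\le3\delta$ and the second for $\lambda\ge\delta/2$. Hence $D(2\delta)=0$, and $|D(\lambda)|<|2\delta-\lambda|$ for all other $\lambda$.

The actions in phases $2$--$5$ affect the later value only through whether $D(\lambda)$ is added. From any state in these phases it is therefore strictly best to activate in all remaining ones if $\lambda<2\delta$, and in none if $\lambda>2\delta$. All choices tie at $\lambda=2\delta$. So these states have index $2\delta=\ell$. From phase $0$ the best choices garble the session, and the value is again $G$.

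We now pass to the average reward. Let $g=(G+K(-\lambda)^+)/L$. Let $h(s)$ be the largest expected sum of $(v(S_t)-\lambda)A_t-g$ from $s$ until the next session begins. Between sessions all bids are zero and actions have no effect, and the mean time spent there is $K$ with or without a fault. So the maximizing actions within a session are those found above, and the states between sessions have index $0$. Moreover $h=0$ at all phase-$0$ states. Hence $(g,h)$ solves~\eqref{eq:acoe}.

The solution is unique up to a constant. Indeed, if $h'$ is another solution, the set where $h'-h$ is minimal is closed under all $h$-maximizing actions. The set where it is maximal is closed under some $h$-maximizing policy. If $\lambda\ne\ell$, both sets contain backoff. If $\lambda=\ell$, the first contains every phase-$0$ state and the second contains at least one. In either case the sets meet, so $h'-h$ is constant. \hfill$\square$

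\subsection{Arm-level conditions (Lemma~\ref{lem:arm})}
A ring arm has $\OO(Lb)$ states. Its nonzero transition probabilities are at least $\min\{1/K,1/32\}\ge1/(10n)$.

From any state, remaining passive leads to backoff within $L+20$ slots, and backoff ends after $K$ slots on average. For a follower, a shortest path from there to a target state is deterministic and has length $\OO(Lb)$. The leader has three phase-$0$ states, so a shortest path meets at most three sessions. Each session has at most one random transition, and each outcome has probability at least $1/32$. Repeating the attempt until it succeeds takes expected time $\OO(L)$. So all diameters are $\OO(Lb)$.

By Lemma~\ref{lem:index}, all states in phases $2$--$5$ have index $\ell$. A threshold policy therefore garbles every session that it plays from phase $0$. The arm reaches backoff within $L+20$ steps and afterwards alternates between backoff and sessions. After $t\ge L+20$ steps it is outside backoff only if it left backoff in one of the last $20$ transitions. This has probability at most $20/K\le2/5$. Hence $\ERG(P^t)\le2/5$. \hfill$\square$

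\subsection{Some preliminary results}
A slot is \emph{irregular} if it belongs to no block or contains a missed high bid. The next three lemmas hold along every sample path of every policy.

\begin{lemma}\label{lem:overlap}
If a block starts in a slot that belongs to another block, then both blocks bid high in one of its first two slots. In particular, a high bid is missed there.
\end{lemma}
\begin{proof}
A garbled session has output $\alarm$ or $\reset$. Table~\ref{tab:bids} then shows that in every block the first two bids and the last bid are high, and no two consecutive bids are zero. If the new block starts in the last slot of the other, both bid high there. Otherwise its first two slots lie in the other block, which bids high in at least one of them.
\end{proof}

\begin{lemma}\label{lem:visible}
If a fault occurs in slot $t$, then some slot $t'\in[t,t+6]$ is irregular, and the state is not a checkpoint at any time in $(t,t']$.
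\end{lemma}
\begin{proof}
For a missed bid, take $t'=t$. Otherwise an arm is in phase $5$ of a garbled session at time $t$, so there is no checkpoint in $(t,t+6]$. This arm bids high in slot $t+4$, just before its block. If that slot belongs to no block, it is irregular. If it is the last slot of a block, it contains two high bids. In the remaining case the arm's block starts inside another block, and Lemma~\ref{lem:overlap} applies.
\end{proof}

\begin{lemma}\label{lem:recover}
Suppose that a fault occurs in slot $t$, that $u\ge t$, and that no slot in $[u,u+3L)$ is irregular. Then the state is a restart at some time in $(t,u+3L)$.
\end{lemma}
\begin{proof}
Put $u'=u+3L-6$. By Lemma~\ref{lem:visible}, no fault occurs in $[u,u')$. Every slot of this interval belongs to a block, and by Lemma~\ref{lem:overlap} no block starting in it starts inside another. So these blocks start exactly ten slots apart.

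Take $N$ consecutive such blocks, the first of which starts in $[u+10,u+19]$. Their sessions start in $[u,u+L)$ and contain no fault. Each of their owners starts its next block exactly $L$ slots later, so the owners are distinct. It follows that the ring is aligned at all times in $[u+L,u']$.

The arm that had a fault in slot $t$ is in backoff at some time in $(t,t+15]$. Let $t_0$ be the last time before $u+L$ at which some arm is in backoff. Then $t_0>t$. Throughout $(t_0,u']$ all phases advance deterministically, so the ring is aligned on this whole interval. No session that ends in $(t_0,u')$ contains a fault, because it would be followed by backoff.

At time $t_0+1$ some arm starts a session directly after backoff, so its input is $\alarm$. By~\eqref{eq:send} and Table~\ref{tab:rules}, followers pass this symbol on. Hence the leader starts a session with input $\alarm$ at a time in $[t_0+1,t_0+L-9]$. Ten slots later, and no later than $u+2L$, it is in phase $10$ with mode $0$ and output $\reset$. Its session is not garbled, and its successor has not just left backoff. This state is a restart.
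\end{proof}

\begin{lemma}\label{lem:count}
Under any policy, the expected number of blocks contained in $[1,T]$ is at least $T/10-2N$. The expected number of high bids in $[1,T]$ is at most $\frac45T+16N$.
\end{lemma}
\begin{proof}
For a ring arm, let $\kappa_t$ be $L$ minus its phase, or $K$ if it is in backoff. Then $1\le\kappa_t\le L$. Conditionally on the history and the current action, $\kappa_{t+1}-\kappa_t+1$ has mean $L$ times the probability that a session starts at $t+1$. Summing over $t<T$, the expected number of sessions of this arm that start in $[2,T]$ is within $1$ of $T/L$. At most one of them is unfinished at time $T$, and at most one other session meets $[1,T]$. Now sum over the $N$ ring arms, and recall that a session has one block and eight high bids.
\end{proof}

\subsection{The Whittle index policy (Lemma~\ref{lem:whittle})}
\subsubsection{Part 1}
By (U1)--(U3), the regret of such a policy over $j\ge1$ complete rounds is $\EXP_\theta U_{j+1}-U_1$. The mode $z_{j+1}$ has mean $p_\theta$ and is independent of $e_{j+1}$, which depends only on the random outputs. Thus
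\[
\EXP_\theta U_{j+1}=4\delta p_\theta\,\EXP_\theta\Bigl[\frac{e_{j+1}}{H+1}-1\Bigr]\in[-4\delta,0].
\]
Also $U_1=-\beta\in[-4\delta,0]$. An incomplete round changes the regret by at most $L$. This proves the bound. Since $U$ is bounded, the same identity shows that the average reward is $\bar J_\theta$ from every checkpoint.

\subsubsection{Part 2}
Start from a checkpoint. By Lemma~\ref{lem:index}, the Whittle index policy serves every high bid. It gives the free slot among phases $12$--$15$ to the successor, whose index $2\delta$ is then the only positive one. So the round is clean. In the leader's phase $7$ all other indices are zero. Hence the bonus is collected, and in a decision session the leader is activated exactly when $\theta>0$.

It remains to show that every recurrent class of $\bs P_\theta$ contains a checkpoint. Choose a state in the class with the largest number $j$ of arms in backoff. With positive probability, these arms stay in backoff for any prescribed lengths of time.

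Suppose that $0<j<N$. While the $j$ arms stay in backoff, maximality forces the other ring arms to keep cycling. Let one arm leave backoff and start a session eight slots after a cycling arm does. The newcomer's phase $10$, with bid $1+\delta$, meets the cycling arm's phase $18$. So the cycling arm is either garbled or misses a bid of $1$. In the next slot the cycling arm bids $1+\delta$, so the newcomer misses its bid of $1$. Both arms then enter backoff. With positive probability, $j+1$ arms are in backoff together, a contradiction.

If $j=0$, no fault ever occurs. All ring arms have period $L$, and their blocks are disjoint by Lemma~\ref{lem:overlap}. Since $L=10N$, the ring is aligned. The leader's next phase $10$ is a checkpoint.

If $j=N$, let the arms start sessions at times $0,10,\dots,L-10$, the leader first. The leader is activated in all of phases $2$--$5$, so its session is garbled. Its block still leaves exactly one of phases $12$--$15$ free. By induction, each follower receives a symbol and has all its high bids served. Let the leader's next backoff last exactly $K$ slots. It then starts a session at time $L$, receives a symbol from the last follower, and is at a restart at time $L+10$. This sequence of events has positive probability.

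\subsubsection{Part 3}
In Environment~II, the states in phases $2$--$5$ have a lower index than the idle arm and are never activated. As in the proof of Lemma~\ref{lem:arm}, every ring arm is in backoff after $20n\ge L+20$ steps unless it left backoff in the last $20$ transitions. Realize the exits from backoff by independent Bernoulli$(1/K)$ variables, one for each arm and slot. The $20N$ relevant variables all vanish with probability $(1-1/K)^{20N}\ge4^{-20N/K}\ge4^{-3}$. So every row of $\bs P_\theta^{20n}$ gives mass at least $1/64$ to the state in which all ring arms are in backoff. \hfill$\square$

\subsection{Bound on the length of dirty stages (Lemma~\ref{lem:dirty})}
Let $I$ be the number of irregular slots in $[1,T]$. Order the blocks by starting time, breaking ties by arm label. Call a block \emph{late} if it starts inside a block that precedes it in this order.

By Lemma~\ref{lem:overlap}, we can assign each late block contained in $[1,T]$ to a slot in which it and a preceding block both bid high. If $h\ge1$ blocks bid high in a slot, then at most $h-1$ are assigned to it, and at least $h-1$ bids are missed in it. So there are at most $Y$ such late blocks.

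Blocks that are not late are pairwise disjoint. If $B$ blocks are contained in $[1,T]$, then at most $T-10(B-Y)$ slots of $[1,T]$ belong to no block. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:I}
\EXP_\theta I\le11\,\EXP_\theta Y+2L.
\end{equation}

Now consider the part of a dirty stage $j$ that lies in $[1,T]$, and let it contain $I_j$ irregular slots. Fewer than $L$ of its slots precede the first fault. From that fault on, any $3L$ consecutive slots of the stage include an irregular one, by Lemma~\ref{lem:recover}. So this part has at most $L+3L(I_j+1)$ slots. By Lemma~\ref{lem:visible}, every dirty stage contains an irregular slot, so at most $I+1$ dirty stages begin by time $T$. Hence
\[
Q\le4L(I+1)+3LI=7LI+4L.
\]
Combining this with~\eqref{eq:I} proves the lemma. \hfill$\square$

\subsection{Bounds on $\REG_0$, $\REG_1$ and $\REG_2$ (Lemma~\ref{lem:terms})}
\subsubsection{Bound on $\REG_0$}
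The sum $\sum_{t\le T}\chi_t$ equals the number of high bids in $[1,T]$ minus $Y$. Apply Lemma~\ref{lem:count}.

\subsubsection{Bound on $\REG_1$}
We have $-3\delta\le u_t-\bar u\le5\delta$. Over a complete clean stage $j$, the sum of $u_t-\bar u$ is at most $\xi_j$. Cutting the last clean stage off at time $T$ raises its sum by at most $3\delta L$. Dirty stages contribute at most $5\delta Q$. There are at most $Q$ of them, and each has $\xi_j\ge-4\delta$. Therefore
\[
\sum_{t\le T}(u_t-\bar u)\le\sum_{j\le\nu}\xi_j+9\delta Q+3\delta L.
\]

\subsubsection{Bound on $\REG_2$}
Let $\mathcal H_j$ be the history at time $t_j$. We claim that
\begin{equation}\label{eq:drift}
\EXP_\theta[U_{j+1}\mid\mathcal H_j]\le U_j-\xi_j-4\delta H\Delta\,\PR_\theta(j\text{ is a wrong decision stage}\mid\mathcal H_j).
\end{equation}

Suppose first that $j$ is not a decision stage. Whether it is clean is settled before the leader draws its next output. If it is clean, $U_{j+1}$ has conditional mean $U_j-\xi_j$ by (U2). If it is dirty, $U_{j+1}$ is the minimum of $U$ by (U1). This is at most $U_j-\xi_j$, which is an average of values of $U$.

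Suppose next that $j$ is a decision stage. Then $U_j-\xi_j=0$ by (U3). By (U1), $U_{j+1}=4\delta H(z_{j+1}-p_\theta)$, whether the stage is clean or dirty. The event $z_{j+1}=1$ requires a clean stage and the outcome $1$ in~\eqref{eq:coin}. Given the history up to and including $a_j$, its probability is at most
\[
\tfrac12+\theta a_j=p_\theta-\Delta\,\IND\{\text{stage }j\text{ is wrong}\}.
\]
This proves~\eqref{eq:drift}.

The event $\{j\le\nu\}$ is determined by $\mathcal H_j$, and $\nu\le T$. Summing~\eqref{eq:drift} over $j\le\nu$ gives
\[
\REG_2\ge4\delta H\Delta\,\EXP_\theta W+\EXP_\theta U_{\nu+1}-U_1.
\]
The bound follows from $U_{\nu+1}\ge-4\delta H$ and $U_1\le0$. \hfill$\square$

\end{document}
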